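# Mosaic inference with overlapping clusters: finite-sample coverage at no asymptotic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters in panel data often overlap. Errors may be dependent within states and within years, or between any two neighboring states. Mosaic inference gives finite-sample confidence intervals, but only for disjoint clusters. Can the guarantee survive overlap, and at what cost in length? This paper shows that it survives at no asymptotic cost. Given any sign-equivariant estimator and any standard error, we construct an interval with finite-sample coverage under the direct extension of joint invariance to overlapping clusters. No moments, exchangeability across units, or design conditions are needed. When the usual Gaussian asymptotics hold, the interval is asymptotically as short as the usual sandwich interval. This includes two-way arrays with no cluster effects, where every randomization test over separated blocks provably loses power. The proof combines an exact form of Stein's identity with a new inequality that permits conditioning on a diagnostic. The construction is explicit, but its constants are far too large for practical use.

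## 1 Introduction

### 1.1 Setting

Consider the linear model
$$Y_i=X_i\gamma+\epsilon_i,\qquad i=1,\dots,n,$$
with target $\beta=\gamma_1$. An observation may be a vector, such as one unit's time series. The design is fixed or conditioned on.

The analyst specifies clusters $C_1,\dots,C_M\subset[n]$ that cover the observations and may overlap. In two-way clustering, for instance, each observation lies in one row cluster and one column cluster. Standard practice treats groups of observations that share no cluster as independent and reports
$$\mathrm{CI}_{\rm cl}=\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma, \tag{1.1}$$
where $\hat\sigma$ is a sandwich standard error (Conley, 1999; Cameron et al., 2011). The justification is asymptotic and depends on the strength of the dependence (MacKinnon et al., 2021; Menzel, 2021; Hounyo et al., 2026).

For disjoint clusters, Spector, Barber and Candès (2025) obtain finite-sample coverage from *joint invariance*: each cluster's errors can be transformed separately without changing their joint law. They leave multi-way clustering open. The difficulty is that overlapping clusters cannot be transformed separately. To get $H$ equal, separated blocks from a two-way array, one must discard all but a fraction $1/H$ of the data.

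### 1.2 Contribution

**Contribution 1: coverage.** Theorem 1 gives an interval with finite-sample coverage for any pattern of overlap. Its only assumption on the errors reduces to joint invariance when the clusters are disjoint. It allows arbitrary controls, including two-way fixed effects, and nonlinear estimators such as median regression. The model need not be estimable within a cluster.

**Contribution 2: length.** The interval always contains (1.1), so it inherits every asymptotic coverage guarantee of (1.1) when invariance fails. Theorems 2 and 3 show that the ratio of the two lengths can be made to tend to one. The same procedure achieves this with strong, weak or absent cluster effects.

**Contribution 3: simpler routes fail.** Proposition 2 shows that randomization over separated blocks cannot attain this length. It also shows that no method can attain it if invariance is replaced by cluster independence plus symmetry of each individual error.

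### 1.3 Practical implications

These are possibility results. They show that requiring finite-sample coverage under overlap need not cost any first-order precision. The procedure uses an astronomical number of random draws, and I do not propose it for applications in its present form.

### 1.4 Additional related literature

First, the closest work is Guo, Toulis and Wang (2026). They give finite-sample tests under multi-way clustering when the errors are separately exchangeable, or invariant to flipping the signs of whole rows and columns. Their power results concern detection rates. Our assumption is weaker than their sign symmetry and allows arbitrary heterogeneity, and our length result has the exact constant. Other randomization tests flip the signs of disjoint blocks (Canay et al., 2017; Halkiewicz, 2026). Leung (2023) studies when a network admits good blocks.

Second, the goal of finite-sample validity with asymptotic efficiency goes back to Romano and Wolf (2000), who treat the mean of bounded i.i.d. data. Some restriction on the errors is unavoidable (Bahadur and Savage, 1956).

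Third, the construction borrows several tools:

- Pairing a score with a statistic that omits its neighbors is Stein's method (Stein, 1972; Baldi and Rinott, 1989).
- The sample splits have the geometry of multi-way cross-fitting (Chiang et al., 2022).
- Lipschitz extension (McShane, 1934) is used as in node differential privacy (Kasiviswanathan et al., 2013).
- The stability check resembles that of Broderick et al. (2020).
- The fallback interval is the HulC of Kuchibhotla et al. (2024).

To my knowledge, Proposition 1 and the resulting coverage theorem are new.

## 2 Joint invariance for overlapping clusters

Let $L(i)=\{m:i\in C_m\}$ be the *labels* of observation $i$. The *tile* of a set $v\subset[M]$ is $\{i:L(i)\subset v\}$. It is what remains after deleting every cluster outside $v$. Tiles of disjoint sets share no cluster.

Write $\epsilon_v$ for the errors in the tile of $v$. Fix a known matrix $P$ with $P^2=I$, and let $P\epsilon_v$ apply $P$ to each of these errors. As in Spector et al. (2025), $P$ may negate the errors, swap adjacent periods, or reverse time.

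**Assumption OI (overlap invariance).** For all disjoint $v,v'\subset[M]$,
$$(\epsilon_v,\epsilon_{v'})\overset{d}{=}(P\epsilon_v,\epsilon_{v'}).$$

For disjoint clusters this is exactly joint invariance. In general it holds if tiles of disjoint sets are independent and the whole array has the single symmetry $\epsilon\overset{d}{=}P\epsilon$. It is preserved under mixtures, so independence is not necessary.

**Example 1 (two-way clustering).** The clusters are rows and columns, and the tiles are subtables. Take $P=-I$ and $\epsilon_{it}=a_i+b_t+f_ig_t+e_{it}$, with independent symmetric components of arbitrary, unequal laws. OI holds, although flipping one row generally changes the joint law.

**Example 2 (neighboring regions).** Make one cluster from each pair of adjacent states. Errors may then be dependent across every border.

**Example 3 (dyads and networks).** For dyadic data, use one cluster per node. For an arbitrary dependency graph, use one cluster per edge or isolated vertex.

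## 3 Inference in finite samples

### 3.1 A mosaic interval for overlapping clusters

For each $v\subset[M]$, let $\hat\beta(v)$ and $\hat\sigma(v)\ge0$ be Borel functions of the design and of the outcomes in the tile of $v$. The choice $v=[M]$ gives (1.1). The estimate may fail to exist, provided that this depends only on the design. We require *sign equivariance*:
$$\text{replacing }\epsilon_v\text{ by }P\epsilon_v\text{ changes the sign of }\hat\beta(v)-\beta. \tag{3.1}$$
Least squares of $(I-P)Y_i$ on $(I-P)X_i$ satisfies (3.1), as does median regression with symmetric tie-breaking. For $P=-I$, these are the ordinary estimators. Nothing further is required of $\hat\sigma$.

Assume $M\ge4$. Choose $\theta\in(0,\alpha/6)$, $\eta\in(0,1/4]$ and $\Lambda\ge1$, and set
$$\alpha_0=\alpha-6\theta,\quad c=\Phi^{-1}(1-\alpha_0/2),\quad k=\max(1,\lfloor\eta M\rfloor),$$
$$\delta=\frac{\theta}{64},\quad \nu=\Big(\frac{\theta}{16\Lambda}\Big)^2,\quad \tau=\Big(\frac{\theta}{2\Lambda}\Big)^{1/\nu},\quad R_1=\Big\lceil\frac2\tau\log\frac1\theta\Big\rceil,\quad R_2=M+\Big\lceil\frac{7\Lambda^2}{\theta^2}\Big\rceil .$$
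Define
$$f(t)=e^{t^2/2}\int_t^\infty(\mathbf 1\{|s|>c\}-\alpha_0)e^{-s^2/2}\,ds.$$
This function is bounded and Lipschitz. As $|t|\to\infty$, $f(t)\to0$ and $tf(t)\to1-\alpha_0$. For $|t|\ne c$ it solves Stein's equation
$$tf(t)-f'(t)=\mathbf 1\{|t|>c\}-\alpha_0. \tag{3.2}$$

All draws below are uniform and independent of the data.

1. *Splits.* A *split* is a pair of disjoint label sets $(x,y)$ with $|x|=k$ and $|y|=M-3k$. Let $\mathcal I(y)=\hat\beta(y)\pm c\,\hat\sigma(y)$.

2. *Scores.* For disjoint $x,y$ of any sizes and $b\in\mathbb R$, let
$$A_b(x,y)=\operatorname{clip}_{[-\Lambda,\Lambda]}\left\{\frac{\hat\beta(x)-b}{\hat\sigma(y)}\,f\!\left(\frac{\hat\beta(y)-b}{\hat\sigma(y)}\right)\right\}.$$
Call $(x,y)$ *stable* if $|A_b(x,y)-A_b(x\setminus r,y\setminus r)|\le\delta|r|$ for all $b$ and all $r\subset[M]$.

3. *Diagnostic.* Draw a set $z$ of $M-2k$ labels, and then $R_2$ independent splits with $x\cup y=z$. Check that, for every $b$, the average over these splits of
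$$\mathbf 1\{b\notin\mathcal I(y)\}-\alpha_0-A_b(x,y)+2\Lambda\,\mathbf 1\{(x,y)\text{ is unstable}\} \tag{3.3}$$
is at most $\theta$. The diagnostic passes if $R_1$ independent repetitions all succeed.

4. *Output.* If it passes, draw a fresh split and let $\mathrm{CI}$ be the convex hull of $\mathcal I(y)$ and $\mathrm{CI}_{\rm cl}$. Otherwise, draw $H=\lceil\log_2(2/\theta)\rceil$ disjoint sets $v_1,\dots,v_H$ of size $\lfloor M/H\rfloor$. Let $\mathrm{CI}$ be the convex hull of $\hat\beta(v_1),\dots,\hat\beta(v_H)$ and $\mathrm{CI}_{\rm cl}$.

If a needed estimate does not exist or a needed standard error is zero, the affected score is $0$ and the affected interval is $\mathbb R$.

**Theorem 1 (finite-sample coverage).** *Under Assumption OI and (3.1), $\mathbb P(\beta\in\mathrm{CI})\ge1-\alpha$. This holds for every design, every system of clusters and every admissible choice of $\theta,\eta,\Lambda$.*

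**Remark (the idea).** By OI, $A_\beta(x,y)$ has mean exactly zero. Under Gaussian asymptotics, (3.2) makes its average over splits approximately equal to the fraction of intervals that miss $\beta$, minus $\alpha_0$. If that relation held for every dataset, taking expectations would prove coverage. Step 3 checks the relation on the data at hand. Each split discards the observations linking $x$ to $y$, but the average over splits uses them.

### 3.2 Key technical ingredient: conditioning on a diagnostic

The diagnostic also uses the linking observations, so the score need not have mean zero given that it passes. The following deterministic inequality resolves this problem.

Mark an arbitrary collection of $(M-2k)$-subsets of $[M]$. For $|w|\ge M-2k$, let $B(w)$ be the fraction of the $(M-2k)$-subsets of $w$ that are marked, and put
$$\chi(w)=(1+B(w)/\tau)^{-\nu}.$$
Let $\mathbb E_w$ average over a uniform set $w$ whose size is uniform on $\{M-2k,\dots,M-k-1\}$. For a function $a$ on splits, define two averages:

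- $a_{\rm in}(w)$ averages $a$ over splits with $x\cup y\subset w$.
- $a_{\rm out}(w)$ averages $a$ over splits with $y\subset w$ and $x\cap w=\emptyset$.

**Proposition 1.** *Suppose $|a|\le\Lambda$, and transposing any two labels changes $a$ by at most $\delta'$. Then, whichever sets are marked,*
$$\big|\mathbb E_w[(a_{\rm in}(w)-a_{\rm out}(w))\chi(w)]\big|\le8\delta'+8\Lambda\sqrt\nu .$$

A diagnostic computed inside $w$ controls $a_{\rm in}(w)$, while invariance controls $a_{\rm out}(w)$. The proposition links the two, with an error that does not depend on $M$.

## 4 Length

### 4.1 Key assumption

Consider a triangular array with $M\to\infty$. Call finitely many random label sets $v_1,\dots,v_J$ *regular* if they satisfy three conditions. They are independent of the data. Their joint law is invariant under permutations of the labels. Finally, $|v_a\cap v_b|/M\to p_{ab}$ in probability, for constants with $p_a:=p_{aa}>0$.

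The next assumption says that the classical asymptotics hold jointly on random subsamples and that no few clusters dominate.

**Assumption CA (classical asymptotics).** There are numbers $\sigma_n>0$ and a continuous function $\kappa$ on $[0,\infty)$, with $\kappa(0)=0$ and $\kappa(1)=1$, such that every regular collection satisfies the following.

(a) The variables $(\hat\beta(v_a)-\beta)/\sigma_n$ converge jointly to a centered Gaussian vector with covariances $\kappa(p_{ab}/(p_ap_b))$.

(b) For each fixed $j$, uniformly over $|r|\le j$ and in probability,
$$\frac{\hat\beta(v_a\setminus r)-\hat\beta(v_a)}{\sigma_n}\to0,\qquad\frac{\hat\sigma(v_a\setminus r)^2}{\sigma_n^2}\to\kappa(1/p_a).$$

For the mean of a two-way array, $\kappa(\rho)=\rho$ when cluster effects dominate, and $\kappa(\rho)=\rho^2$ when the errors are independent.

### 4.2 Asymptotic length

**Theorem 2.** *The following statements do not require OI.*

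*(a) Suppose that, for uniform $v$ with $|v|/M\to p>0$, $\hat\beta(v)$ exists and $\hat\sigma(v)>0$ with probability tending to one. Suppose also that $\hat\beta(v)-\beta$ and $\hat\sigma(v)$ are $O_p(\sigma_n)$. Then $|\mathrm{CI}|=O_p(\sigma_n)$ for any fixed $\theta,\eta,\Lambda$.*

*(b) Under CA, for every $\iota>0$ there are fixed $\theta,\eta,\Lambda$ such that the diagnostic passes with probability tending to one and*
$$\limsup\ \mathbb P\big(|\mathrm{CI}|>(1+\iota)|\mathrm{CI}_{\rm cl}|\big)\le\iota .$$

Part (a) needs no limit law, so it is also relevant in the non-Gaussian regimes of Menzel (2021).

### 4.3 Least squares

Now let $\hat\beta(v)$ be least squares on the tile of $v$. For general $P$, read $X_i$ and $\epsilon_i$ as already multiplied by $I-P$. Write $i\sim j$ if $L(i)\cap L(j)\neq\emptyset$. With sums over the tile and residuals $\hat\epsilon_i$ from its regression, the sandwich variance is
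$$\hat\sigma(v)^2=\Big|\sum_{i\sim j}(\hat h^\top X_i^\top\hat\epsilon_i)(\hat h^\top X_j^\top\hat\epsilon_j)\Big|,\qquad\hat h=\Big(\sum_iX_i^\top X_i\Big)^{-1}(1,0,\dots,0)^\top.$$

Let $d=\max_m|C_m|$. Suppose every observation has exactly $q$ labels. This can be arranged by adding singleton clusters, which preserves OI. Write $\|\cdot\|_4$ for the $L^4$ norm of the Euclidean or Frobenius norm.

**Assumption R.** For some constant $K$:

1. Both $q$ and the number of regressors are at most $K$.
2. $(X_i,\epsilon_i)$ is a function, which may depend on $i$, of $(\xi_m)_{m\in L(i)}$ and $\zeta_i$. All the $\xi_m$ and $\zeta_i$ are independent.
3. The scores $\psi_i=X_i^\top\epsilon_i$ have mean zero, $\|X_i\|_4\le K$, $\|\psi_i\|_4\le K$, and $Q:=n^{-1}\sum_i\mathbb EX_i^\top X_i\succeq I/K$.
4. With $h=Q^{-1}(1,0,\dots,0)^\top$ and $\omega=\max_i\|\mathbb E[\psi_i\mid\xi]\|_4$,
$$V:=\operatorname{Var}\Big(\sum_ih^\top\psi_i\Big)\ge(n+\omega^2nd)/K .$$

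The last condition allows strong cluster effects ($\omega\asymp1$ and $V\asymp nd$), no cluster effects ($\omega=0$ and $V\asymp n$), and drifting cases between them.

**Theorem 3 (no asymptotic cost).** *For each $\alpha$, one can choose $\theta,\eta,\Lambda$ as functions of $d/n$ alone so that*
$$|\mathrm{CI}|/|\mathrm{CI}_{\rm cl}|\to1\quad\text{in probability}$$
*along every array that satisfies Assumption R with $d/n\to0$.*

By Theorem 1, the same interval covers in finite samples whenever OI holds given the design, whether or not R holds.

### 4.4 Two obstructions

Consider a $q$-way array with side $N$, the model $Y_i=\beta+\epsilon_i$, and $P=-I$. We test $\beta=0$ and measure power at $\beta=u/N$, $u>0$, with i.i.d. standard Gaussian errors.

**Proposition 2.**

*(a) Let $q=2$, and fix tiles of disjoint label sets. Suppose a test uses only these tiles and has level $\alpha$ whenever their signs can be flipped separately. For every integer $j\ge1$ with $2^j\alpha<1$, its power is at most $\Phi\big(u/(2\sqrt j)+\Phi^{-1}(2^j\alpha)\big)$.*

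*(b) Suppose a test has level $\alpha$ whenever each error is symmetric and tiles of disjoint sets are independent. Then its power is at most $\alpha e^{0.8u}$.*

Take $q=2$ and $\alpha=0.05$. Power $1/2$ requires $u\ge2.56$ in (a) and $u\ge2.87$ in (b), whereas Theorem 3 attains it asymptotically at $u=1.96$. As $\alpha\to0$, both requirements grow like $\log(1/\alpha)$ rather than $\sqrt{\log(1/\alpha)}$. For $q=3$, the loss in (b) is of order $\sqrt N$.

## 5 Discussion

Joint invariance gives finite-sample coverage at the classical length even when the data cannot be cut into separate clusters. Several limitations remain.

- *Computation.* The number of draws $R_1$ does not grow with $n$, but it is exponential in $(\Lambda/\theta)^2$. The stability check searches over deletions of up to $2\Lambda/\delta$ labels. A usable diagnostic is the main open problem.
- *Rates.* Theorem 3 gives no rate of convergence. With few clusters, the interval may be the whole line.
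- *Many controls.* Theorem 1 allows any number of controls, but I verify CA only for a bounded number.
- *The benchmark.* For $P\ne-I$, the comparison is with the classical interval for the transformed regression.
- *Non-Gaussian limits.* There, Theorem 2(a) controls only the order of the length.

## A Proofs for the finite-sample results

### A.1 Proof of Proposition 1

Let $\varphi(t)=(1+t/\tau)^{-\nu}$, so that $\chi=\varphi(B)$. On $[0,\infty)$, this function is convex and decreasing, with values in $(0,1]$.

**Step 1: a scalar inequality.** For $t,t'\ge0$, let $D(t',t)=\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)\ge0$. We claim that
$$|\varphi(t')-\varphi(t)|\le D(t',t)+\sqrt{2\nu D(t',t)}. \tag{A.1}$$

Put $g(\ell)=e^\ell-1-\ell$. Then $|\ell|\le g(\ell)+\sqrt{2g(\ell)}$. For $\ell\ge0$, this follows from $g(\ell)\ge\ell^2/2$. For $\ell=-s<0$, it is equivalent to $(1-e^{-s})^2\le2g(-s)$, which follows by comparing derivatives in $s$.

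Now take $\ell=\log\frac{\tau+t'}{\tau+t}$. Direct calculation gives
$$D(t',t)=\varphi(t)\,[g(-\nu\ell)+\nu g(\ell)],\qquad\varphi(t')-\varphi(t)=\varphi(t)\,[g(-\nu\ell)-\nu\ell].$$
The bound on $|\ell|$ and $\varphi\le1$ give (A.1).

**Step 2: a telescoping sum.** Fix $s\in\{M-2k,\dots,M-k-1\}$. Let $w^+$ be a uniform $(s+1)$-set, and let $w$ be a uniform $s$-subset of it. Since $\mathbb E[B(w)\mid w^+]=B(w^+)$,
$$\Delta_s:=\mathbb E\,D(B(w),B(w^+))=\mathbb E\chi(w)-\mathbb E\chi(w^+).$$
Thus $\Delta_s\ge0$ and $\sum_s\Delta_s\le1$. There are $k$ values of $s$, and $M-s\le2k$. Hence the average of $(M-s)\Delta_s$ over $s$ is at most $2$.

**Step 3: a covariance bound.** Let $G$ be a function on $s$-sets with $|G|\le\Lambda$ that changes by at most $\delta'$ under a transposition. Order the labels uniformly as $m_1,\dots,m_M$, and let $w$ consist of the last $s$. Let $\mathcal F_j=\sigma(m_1,\dots,m_j)$.

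For $j\le M-s$, form $w^j$ by transposing $m_j$ and $m_J$, where $J$ is independent and uniform on $\{j,\dots,M\}$. Given $\mathcal F_j$, this makes the arrangement of positions $j,\dots,M$ uniform. So for any function $F$ on $s$-sets, the Doob martingale increments are
$$d_jF=\mathbb E[F(w)-F(w^j)\mid\mathcal F_j].$$
In particular, $|d_jG|\le\delta'$ and $\sum_j\mathbb E(d_jG)^2\le\Lambda^2$.

If $J\le M-s$, then $w^j=w$. Otherwise set $w^+=w\cup\{m_j\}$. Both $(w,w^+)$ and $(w^j,w^+)$ then have the law in Step 2. Applying (A.1) to these two pairs gives $|d_j\chi|\le U_j+U_j'$, where $U_j,U_j'\ge0$ and
$$\mathbb EU_j\le2\Delta_s,\qquad\mathbb E(U_j')^2\le8\nu\Delta_s .$$
By orthogonality of the increments and Cauchy–Schwarz,
$$|\operatorname{Cov}(G(w),\chi(w))|=\Big|\sum_{j\le M-s}\mathbb E[d_jG\,d_j\chi]\Big|\le2\delta'(M-s)\Delta_s+\Lambda\sqrt{8\nu(M-s)\Delta_s}.$$
By Step 2 and Jensen's inequality, the average over $s$ is at most $4\delta'+4\Lambda\sqrt\nu$.

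**Step 4: conclusion.** Both $a_{\rm in}$ and $a_{\rm out}$ satisfy the conditions on $G$. For each $s$, both have mean equal to the average of $a$ over all splits. The quantity to be bounded is therefore the average difference of two covariances, and Step 3 bounds each. $\square$

### A.2 A stable version of the score

The following extension is used only in the proof, so it may depend on the true coefficients.

**Lemma 1.** *There is a function $\tilde A(x,y)$ of $(\epsilon_x,\epsilon_y)$, defined for all disjoint $x,y$, with these properties.*

*(i) $|\tilde A|\le\Lambda$, and replacing $\epsilon_x$ by $P\epsilon_x$ changes its sign.*

*(ii) Deleting one label from $x$ or $y$ changes it by at most $\delta$.*

*(iii) $\tilde A(x,y)=A_\beta(x,y)$ whenever $(x,y)$ is stable.*

*Proof.* A *configuration* $\mathcal D$ consists of disjoint sets $x,y$ and arbitrary error values on their two tiles. Let $|\mathcal D|=|x|+|y|$, and let $A(\mathcal D)$ be the resulting value of $A_\beta$. A *restriction* of $\mathcal D$ deletes some labels and keeps the errors on the remaining tiles.

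Call $\mathcal D$ *good* if $|A(\mathcal D)-A(\mathcal D_0)|\le\delta(|\mathcal D|-|\mathcal D_0|)$ for every restriction $\mathcal D_0$. Stable pairs give good configurations. Define
$$\operatorname{dist}(\mathcal D,\mathcal D')=\min_{\mathcal D_0}\big(|\mathcal D|+|\mathcal D'|-2|\mathcal D_0|\big),$$
where the minimum is over common restrictions. The empty configuration is always one.

Deleting a label from $\mathcal D$ lowers $|\mathcal D|$ by one, and lowers the largest size of a common restriction by zero or one. So it changes the distance by at most one. Therefore
$$A^+(\mathcal D)=\min\Big\{\Lambda,\ \inf_{\mathcal D'\text{ good}}\big[A(\mathcal D')+\delta\operatorname{dist}(\mathcal D,\mathcal D')\big]\Big\}$$
takes values in $[-\Lambda,\Lambda]$ and satisfies (ii).

If $\mathcal D$ and $\mathcal D'$ are both good, comparing each with a largest common restriction gives $A(\mathcal D)\le A(\mathcal D')+\delta\operatorname{dist}(\mathcal D,\mathcal D')$. Hence $A^+=A$ on good configurations.

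Let $\mathcal D^P$ apply $P$ on the tile of $x$. This map is an involution and commutes with restriction. By (3.1), it negates $A$ and preserves goodness. Thus $\tilde A(\mathcal D)=\frac12[A^+(\mathcal D)-A^+(\mathcal D^P)]$ has all three properties.

Finally, the strict sublevel sets of $A^+$ are projections of Borel sets. So $\tilde A$ is universally measurable, which suffices for taking expectations. $\square$

### A.3 Proof of Theorem 1

Let $m(x,y)=\mathbf 1\{\beta\notin\mathcal I(y)\}$, and let $\bar m$ be its average over all splits. Mark an $(M-2k)$-set $z$ if the exact average of (3.3) at $b=\beta$, over all splits of $z$, exceeds $2\theta$. Whether $z$ is marked depends only on $\epsilon_z$. Hence $\chi(w)$ depends only on $\epsilon_w$.

**Step 1: invariance.** Suppose $y\subset w$ and $x\cap w=\emptyset$. Then OI and Lemma 1(i) give $\mathbb E[\tilde A(x,y)\chi(w)]=0$. Thus $\mathbb E[\tilde A_{\rm out}(w)\chi(w)]=0$ for every $w$.

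A transposition of labels amounts to at most two deletions followed by two insertions. So Proposition 1 applies to $\tilde A$ with $\delta'=4\delta$, for every value of the errors. It gives
$$\mathbb E\,\mathbb E_w[\tilde A_{\rm in}(w)\chi(w)]\le32\delta+8\Lambda\sqrt\nu=\theta. \tag{A.2}$$

**Step 2: weighted noncoverage.** By Lemma 1, $\tilde A\ge A_\beta-2\Lambda\mathbf 1\{\text{unstable}\}$. Therefore $m_{\rm in}(z)-\alpha_0-\tilde A_{\rm in}(z)$ is at most $2\theta$ for unmarked $z$. It is at most $2\Lambda$ for every $z$. Averaging over $z\subset w$ yields
$$m_{\rm in}(w)\le\alpha_0+2\theta+2\Lambda B(w)+\tilde A_{\rm in}(w).$$
For $0\le t\le1$ we have $t\varphi(t)\le t^{1-\nu}\tau^\nu\le\theta/(2\Lambda)$. Multiplying the last display by $\chi(w)$ and using (A.2) gives
$$\mathbb E\,\mathbb E_w[m_{\rm in}(w)\chi(w)]\le\alpha_0+4\theta. \tag{A.3}$$

**Step 3: the diagnostic.** We claim that, for every value of the errors,
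$$\mathbb P(\text{pass}\mid\epsilon)\,\bar m\le\mathbb E_w[m_{\rm in}(w)\chi(w)]+\theta. \tag{A.4}$$

Suppose first that $B([M])\le\tau$. Since $\mathbb E_wB(w)=B([M])$, Jensen's inequality gives $\mathbb E_w\chi(w)\ge2^{-\nu}\ge1-\theta$. Also $\mathbb E_wm_{\rm in}(w)=\bar m$ and $0\le m_{\rm in}\le1$. This proves (A.4).

Suppose instead that $B([M])>\tau$. The summand (3.3) has range at most $5\Lambda$, so its average over $R_2$ splits has conditional variance at most $\theta^2$. By Cantelli's inequality, a marked set fails its check with probability at least $1/2$. Hence $\mathbb P(\text{pass}\mid\epsilon)\le(1-\tau/2)^{R_1}\le\theta$, and (A.4) holds again.

The final split is drawn independently of the diagnostic. So (A.3) and (A.4) give
$$\mathbb P(\text{pass},\ \beta\notin\mathrm{CI})\le\alpha_0+5\theta.$$

**Step 4: the fallback.** Apply OI to each $v_j$ and its complement. By (3.1), the law of $(\hat\beta(v_j)-\beta)_{j\le H}$ is invariant under changing any one sign. The probability that all coordinates are positive, or all negative, is therefore at most $2^{1-H}\le\theta$. This bounds $\mathbb P(\text{fail},\ \beta\notin\mathrm{CI})$. The total error is at most $\alpha_0+6\theta=\alpha$. $\square$

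## B Proofs for the length results

### B.1 Proof of Theorem 2

Part (a) holds because $\mathrm{CI}$ is the convex hull of boundedly many points, each within $O_p(\sigma_n)$ of $\beta$.

For (b), write $S_v=(\hat\beta(v)-\beta)/\sigma_n$ and
$$\kappa_x=\kappa(1/\eta),\qquad\kappa_y=\kappa(1/(1-3\eta)),\qquad\kappa_z=\kappa(1/(1-2\eta)).$$
Take $\eta$ small enough that $\kappa_z>0$. Since $R_1$ is fixed, it suffices to study one repetition of the diagnostic.

**Step 1: the distribution over splits.** Let $(x,y)$ and $(x',y')$ be two of the splits drawn from $z$. Set $W=(S_x-S_z,S_y-S_z)$, and define $W'$ likewise.

The ratio $p_{ab}/(p_ap_b)$ is $1/(1-2\eta)$ for sets from different splits, and also when either set is $z$. It is $0$ for the pair $x,y$. By CA(a), $W$ and $W'$ converge to independent centered Gaussian vectors, each with covariance
$$\begin{pmatrix}\kappa_x-\kappa_z&-\kappa_z\\-\kappa_z&\kappa_y-\kappa_z\end{pmatrix}.$$
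Positive semidefiniteness forces $\kappa_y>\kappa_z$.

Since $R_2\to\infty$, the average over splits of any bounded continuous function of $W$ has vanishing variance. So the empirical law of $W$ converges weakly in probability to this Gaussian law. This is the argument of Hoeffding (1952).

**Step 2: stability.** Put $T=(\hat\beta(y)-b)/\hat\sigma(y)$ and $U=(\hat\beta(x)-\hat\beta(y))/\hat\sigma(y)$. Then $A_b=\operatorname{clip}\{Tf(T)+Uf(T)\}$, where $U=O_p(1)$ does not depend on $b$.

Both $F(t)=f(t)$ and $F(t)=tf(t)$ extend continuously to $[-\infty,\infty]$. For either function,
$$\sup_t|F(\rho(t+e))-F(t)|\to0\quad\text{as }(\rho,e)\to(1,0). \tag{B.1}$$
By CA(b) and (B.1), deleting at most $2\Lambda/\delta$ labels changes $A_b$ by $o_p(1)$, uniformly in $b$ and in the deleted set. Larger deletions satisfy the stability inequality automatically. So the fraction of unstable splits is $o_p(1)$.

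**Step 3: Stein's identity.** Let $(G_1,G_2)$ have the limit law of $W/\sqrt{\kappa_y}$, and reparametrize $b$ by $a=(\hat\beta(z)-b)/(\sigma_n\sqrt{\kappa_y})$. We claim that the average of (3.3) converges in probability, uniformly in $a$, to
$$\mathbb E\big[\mathbf 1\{|T_*|>c\}-\alpha_0-\operatorname{clip}\{(T_*+U_*)f(T_*)\}\big], \tag{B.2}$$
where $T_*=a+G_2$ and $U_*=G_1-G_2$.

For the indicator, this follows from Pólya's theorem, because $G_2$ is nondegenerate and $\hat\sigma(y)/\sigma_n\to\sqrt{\kappa_y}$. For the score, (B.1) lets us replace $\hat\sigma(y)$ by $\sigma_n\sqrt{\kappa_y}$. The resulting functions of $W$, indexed by $a$, are uniformly bounded and equicontinuous. Weak convergence is uniform over such a class (Ranga Rao, 1962). This proves the claim.

Step 1 gives $\operatorname{Cov}(U_*,T_*)=-1$. Gaussian integration by parts then gives $\mathbb E[U_*f(T_*)]=-\mathbb Ef'(T_*)$. By (3.2), the expectation (B.2) would be zero without clipping.

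Clipping changes it by at most $\mathbb E\big(C(1+|U_*|)-\Lambda\big)_+$, where $C$ bounds $|f(t)|$ and $|tf(t)|$. For large $\Lambda$, this is at most $\theta/2$, uniformly in $a$. Hence the diagnostic passes with probability tending to one.

**Step 4: length.** By CA(a), $S_y-S_{[M]}$ converges in law to $\mathcal N(0,\kappa_y-1)$. In particular, $\kappa_y\ge1$. When the diagnostic passes,
$$\frac{|\mathrm{CI}|}{|\mathrm{CI}_{\rm cl}|}\le\frac{c\sqrt{\kappa_y}+|S_y-S_{[M]}|}{\Phi^{-1}(1-\alpha/2)}+o_p(1).$$
Choose $\theta$ so that $c$ is close enough to $\Phi^{-1}(1-\alpha/2)$. Next choose $\eta$ so that $\kappa_y$ is close enough to one. Finally choose $\Lambda$ as in Step 3. $\square$

### B.2 Proof of Theorem 3

We first show that every subsequence has a further subsequence satisfying CA, with $\sigma_n=\sqrt V/n$. Note that $M\ge n/d\to\infty$. Constants $C$ depend only on $K$.

Write $\mu_i=\mathbb E[\psi_i\mid\xi]$ and $e_i=\psi_i-\mu_i$. Given $\xi$, the $e_i$ are independent and centered. The relation $\sim$ is a dependency graph with neighborhoods of size at most $qd$. For $i\neq j$, $\operatorname{Cov}(\psi_i,\psi_j)=\operatorname{Cov}(\mu_i,\mu_j)$. Hence
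$$\sum_j\|\operatorname{Cov}(\psi_i,\psi_j)\|\le C(1+\omega^2d)\le CV/n. \tag{B.3}$$

**Step 1: sampling labels.** Let $(g_{ij})$ be deterministic, with absolute row and column sums at most $C/n$. For regular sets, put $\rho=p_{ab}/(p_ap_b)$. Then
$$\sum_{i,j}g_{ij}\mathbf 1\{L(i)\subset v_a,\ L(j)\subset v_b\}=(p_ap_b)^q\sum_{i,j}g_{ij}\,\rho^{|L(i)\cap L(j)|}+o_p(1). \tag{B.4}$$
Indeed, the membership patterns of boundedly many distinct labels converge to i.i.d. patterns. This gives the mean. It also shows that terms with no common label have covariance $o(1)$, uniformly. Pairs of terms with a common label have total absolute weight $O(d/n)$, so the variance vanishes.

Define $\ell(v_a)=p_a^{-q}V^{-1/2}\sum_{L(i)\subset v_a}h^\top\psi_i$. By (B.3) and (B.4), the covariance of $\ell(v_a)$ and $\ell(v_b)$ given the label sets is $\sum_{l=1}^q\pi_l\rho^l+o_p(1)$, where
$$\pi_l=V^{-1}\sum_{|L(i)\cap L(j)|=l}\operatorname{Cov}(h^\top\psi_i,h^\top\psi_j).$$
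These coefficients are bounded by $C$ and sum to one. Pass to a subsequence on which they converge, and let $\kappa$ be the limiting polynomial.

**Step 2: normality.** Condition on the label sets. A linear combination of the $\ell(v_a)$ has the form $V^{-1/2}\sum_ia_i^\top(\mu_i+e_i)$, with bounded deterministic $a_i$.

Given $\xi$, the $e$-part is a sum of independent terms. Their fourth moments have expected total at most $Cn/V^2\to0$. Its conditional variance has variance at most $Cnd/V^2\to0$. By Lyapunov's theorem, its conditional characteristic function is within $o_p(1)$ of that of a centered Gaussian with its unconditional variance.

For the $\mu$-part, we use the following bound (Ross, 2011, Section 3.2). Let centered variables $\chi_i$ have a dependency graph with neighborhoods of size at most $D$, and let their sum have variance $s^2$. The Wasserstein distance from their standardized sum to $\mathcal N(0,1)$ is at most a universal constant times
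$$\frac{D^2}{s^3}\sum_i\mathbb E|\chi_i|^3+\frac{D^{3/2}}{s^2}\Big(\sum_i\mathbb E\chi_i^4\Big)^{1/2}.$$
Apply it to $\chi_i=a_i^\top\mu_i$. Along subsequences with $s^2/V\to0$, this part is negligible. Along subsequences with $s^2/V$ bounded below, the bound is $O(\sqrt{d/n})$, because $V\ge\omega^2nd/K$.

The $\mu$-part is a function of $\xi$, so the two parts are asymptotically independent. Thus the $\ell(v_a)$ have the Gaussian limit required in CA(a).

**Step 3: deletions.** Fix a regular set $v$ with fraction $p$, and an integer $j$. By (B.4) and a variance bound of order $d/n$, the Gram matrix of its tile is $n(p^qQ+o_p(1))$. Also,
$$\sum_m\mathbb E\Big(\sum_{i\in C_m}\|X_i\|^2\Big)^2\le Cnd. \tag{B.5}$$
So deleting any $j$ labels changes the Gram matrix by $o_p(n)$, uniformly.

For a nonempty label set $t$, let $\Psi_t=\sum_{i:\,t\subset L(i)\subset v}\psi_i$ and $n_t=\#\{i:t\subset L(i)\}\le d$. Use Minkowski's inequality for the $\mu_i$, and the fourth-moment expansion for the conditionally independent $e_i$. This gives
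$$\|\Psi_t\|_4^2\le C(\omega^2n_t^2+n_t)\le Cn_tV/n.$$
Put $N_m^2=\sum_{t\ni m}\|\Psi_t\|^2$. Since $\sum_{t\ni m}n_t\le2^q|C_m|$, we get $\sum_m\mathbb EN_m^4\le CV^2d/n$. Consequently,
$$\max_mN_m=o_p(\sqrt V),\qquad\sum_t\|\Psi_t\|^2=O_p(V). \tag{B.6}$$

Inclusion–exclusion gives
$$\mathbf 1\{L(i)\cap r\ne\emptyset\}=\sum_{\emptyset\ne t\subset r}(-1)^{|t|+1}\mathbf 1\{t\subset L(i)\}. \tag{B.7}$$
So deleting $|r|\le j$ labels changes the score sum by at most $2^j\max_mN_m$. The score sum itself is $O_p(\sqrt V)$ by (B.3). Uniformly over such $r$, therefore,
$$\hat\gamma(v\setminus r)-\gamma=O_p(\sigma_n),\qquad\hat\beta(v\setminus r)-\beta=\sigma_n\big(\ell(v)+o_p(1)\big).$$
This proves CA(a) and the first half of CA(b).

**Step 4: the standard error.** For an array of vectors $a=(a_i)$, define
$$\Omega(a)=\sum_{i\sim i'}a_ia_{i'}^\top,\qquad\|a\|_*^2=\sum_{t\ne\emptyset}\Big\|\sum_{i:\,t\subset L(i)}a_i\Big\|^2 .$$
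By (B.7) with $r=L(i')$, $\Omega(a)$ is a signed sum of the outer squares of the vectors appearing in $\|a\|_*$. Hence
$$\|\Omega(a)-\Omega(a')\|\le\|a-a'\|_*\,(\|a\|_*+\|a'\|_*).$$

Let $a$ equal $\psi$ on the tile of $v$ and zero elsewhere. Then $\|a\|_*=O_p(\sqrt V)$ by (B.6). By (B.7), deleting $r$ changes $a$ by at most $2^{j+q/2}\max_mN_m$ in this seminorm. Replacing errors by residuals changes it by $O_p(\sigma_n\sqrt{nd})$, using (B.5). Both changes are $o_p(\sqrt V)$, uniformly in $r$. Since $n\hat h=p^{-q}h+o_p(1)$, it remains to study $h^\top\Omega(a)h$.

By Step 1, its mean given $v$ is $p^{2q}V(\kappa(1/p)+o_p(1))$. Expanding $\psi=\mu+e$ bounds its variance given $v$:

- The $\mu\mu$ terms contribute at most $C\omega^4nd^3$, by counting dependent pairs of terms.
- The $\mu e$ terms contribute at most $C\omega^2nd^2$, by conditional independence.
- The off-diagonal $ee$ terms contribute at most $Cnd$, by orthogonality.
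- The diagonal $ee$ terms contribute at most $Cnd$, by counting dependent pairs.

Each bound is $O(V^2d/n)$. This completes the proof of CA.

**Step 5: tuning.** Fix an integer $K$. Every possible $\kappa$ is a polynomial of degree at most $K$, with coefficients bounded in terms of $K$. The choices in Appendix B.1 can therefore be made for all these $\kappa$ at once. Make them with $\iota=1/K$.

There is then $r_K>0$ such that
$$\mathbb P\big(|\mathrm{CI}_{\rm cl}|=\infty\ \text{ or }\ |\mathrm{CI}|>(1+1/K)|\mathrm{CI}_{\rm cl}|\big)\le2/K$$
for every model satisfying R with constant $K$ and $d/n\le r_K$. Otherwise a sequence of violations with $d/n\to0$ would have a subsequence satisfying CA, contradicting Theorem 2.

We may take $r_K\downarrow0$. Use the tuning for the largest $K$ with $d/n\le r_K$, and any tuning if there is no such $K$. Assumption R weakens as $K$ grows, and $\mathrm{CI}\supset\mathrm{CI}_{\rm cl}$. The theorem follows. $\square$

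### B.3 Proof of Proposition 2

Write $\mu=u/N$.

**(a)** Suppose tile $l$ has $a_lN$ rows and $b_lN$ columns. Put $g_l=\sqrt{a_lb_l}$, sorted in decreasing order and padded with zeros. By Cauchy–Schwarz, $\sum_lg_l\le1$. Hence
$$\sum_{l>j}g_l^2\le g_j(1-jg_j)\le\frac1{4j}.$$

Consider the null law that starts from standard Gaussian noise and adds an independent fair shift $\pm\mu$ to each of the first $j$ tiles. The tiles can be flipped separately. All the shifts are positive with probability $2^{-j}$, so on that event the test rejects with conditional probability at most $2^j\alpha$.

This conditional law differs from the alternative only by a mean shift on the remaining tiles. That shift has Euclidean norm at most $u/(2\sqrt j)$. The Neyman–Pearson lemma gives the bound.

**(b)** Let $\phi$ be the standard Gaussian density. The density
$$\frac{\max\{\phi(t-\mu),\phi(t+\mu)\}}{2\Phi(\mu)}$$
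is symmetric. It equals $\pi\phi(t-\mu)+(1-\pi)g(t)$ for some density $g$, where $\pi=1/(2\Phi(\mu))\ge e^{-0.8\mu}$.

Generate the $N$ slices along the first index independently. With probability $\pi$, fill a slice with i.i.d. $\mathcal N(\mu,1)$ errors. Otherwise fill it with i.i.d. draws from $g$. Every error is symmetric, and tiles of disjoint sets are independent because they lie in different slices.

With probability $\pi^N$, all slices are of the first kind, and on that event the data have exactly the alternative law. Hence $\pi^N\cdot\text{power}\le\alpha$, which gives $\text{power}\le\alpha e^{0.8u}$. $\square$
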